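\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\vol}{vol}

\title{\bf Sharp Error Bounds for Tikhonov Regularization\\ of Convex Regression Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least squares (LS) estimator for convex regression is often computed after adding a Tikhonov penalty of weight $\gamma$ on the subgradients. Aybat and Wang bounded the resulting change in the fitted values by $B_\xi\sqrt\gamma$, where $B_\xi$ is the norm of the smallest optimal subgradient vector. We determine the size of both the change and $B_\xi$. For $N$ independent observations in $\reals^n$ with bounded responses and a bounded design density on a convex body, the expected squared change is at most $CN\sqrt\gamma$. The constant is explicit, and is quadratic in $n$ for the uniform design on a cube. Hence $\gamma$ can be chosen independently of $N$ for a given accuracy per observation. On smooth, positively curved domains with $n\ge2$, the order $N\sqrt\gamma$ is exact for all $\gamma\le N^{-4/(n+1)}$. There $B_\xi$ has infinite mean and is of order $N$ in every dimension. After an explicit random normalization, it converges in law to the reciprocal of the absolute value of a Gaussian variable.
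\end{abstract}

\section{Introduction}
In \emph{convex regression} (CR) one observes $N$ pairs $(x_i,\bar y_i)\in\reals^n\times\reals$ with
\begin{equation}\label{data}
\bar y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,N,
\end{equation}
and estimates $f_0$ knowing only that it is convex. Cost functions in economics and value functions in stochastic control are typical targets. The least squares (LS) estimator is the case $\gamma=0$ of the quadratic program
\begin{equation}\label{qp}
\min_{y\in\reals^N,\ \xi\in\reals^{Nn}}\ \tfrac12\norm{y-\bar y}^2+\tfrac\gamma2\norm{\xi}^2
\quad\text{s.t.}\quad y_j\ge y_i+\xi_i^{\mathsf T}(x_j-x_i),\quad 1\le i\ne j\le N,
\end{equation}
where $\norm{\cdot}$ is the Euclidean norm. Let $(y(\gamma),\xi(\gamma))$ be the solution for $\gamma>0$. For $\gamma=0$ the fitted vector $y^*$ is unique. Let $\xi^*$ be the optimal $\xi$ of least norm, and put $B_\xi:=\norm{\xi^*}$. Aybat and Wang \cite{AW14,AW16} take $\gamma>0$ to obtain a smooth dual problem, which their parallel method P-APG then solves. Their guarantees for the original problem rest on the inequality
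\begin{equation}\label{AW}
\norm{y(\gamma)-y^*}^2\le\gamma B_\xi^2 .
\end{equation}
The same penalty is used in \cite{CLS,CM,SB}.

However, $B_\xi$ is a random variable, and its size appears to be unknown. The LS estimator is consistent in the interior of the domain \cite{SS,LG}, but its subgradients at the boundary are unbounded in probability. This was shown by Ghosal and Sen \cite{GS} for $n=1$ and by Liao, Dai, Lim and Kuosmanen \cite{LDLK} for a cube, in both cases without a rate. Bal\'azs, Gy\"orgy and Szepesv\'ari \cite{BGS} observed that nearly coincident design points can produce an infinite prediction risk when $n=1$. The random-design risk bounds in \cite{HW,KGGS,W} impose a bound on values or slopes. So does the recent comparison of penalized and unpenalized fits by Senapati and Blanchet \cite{SB}. None of these results says how small $\gamma$ must be for \eqref{qp} to reproduce the LS estimator.

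In this paper we answer that question. The main result, Theorem~\ref{main}, replaces \eqref{AW} by a bound that involves no unknown solution. For responses in an interval of length $R$ and a uniform design on $[-B_x,B_x]^n$, it reads
\[
\tfrac1N\,\E\norm{y(\gamma)-y^*}^2\le 36\,n(n+2)R^2\,\frac{\sqrt\gamma}{B_x}\qquad\text{for all $N$ and $\gamma$.}
\]
It does not require the model \eqref{data} to hold. We then turn to smooth domains. Theorem~\ref{lower} shows that the order $N\sqrt\gamma$ cannot be improved, even as $\gamma\downarrow0$ with $N$ fixed. Theorem~\ref{limit} gives the limit law of $B_\xi$ and of the largest subgradients. Finally, Corollary~\ref{threshold} shows that $\norm{y(\gamma)-y^*}\to0$ exactly when $N^2\gamma\to0$.

\section{Methodology}
In this section $N\ge2$, and we assume only the following.

\medskip\noindent\textbf{Assumption A.} The pairs $(x_i,\bar y_i)$ are independent, $\bar y_i\in[0,R]$, and there is a constant $\Gamma$ such that
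\[
\PP\big(\dist(x_i,\partial Q)\le u\big)\le\Gamma u\qquad\text{for all $i$, all $u>0$ and all compact convex $Q\subset\reals^n$.}
\]

Adding a constant to $\bar y$ adds the same constant to $y(\gamma)$, so only the length of $[0,R]$ matters. If $x_i$ has a density bounded by $\bar p$ on a convex body $\Omega$, one can take $\Gamma=2\bar p\area(\partial\Omega)$. This follows from the coarea formula, because the part of a convex surface inside $\Omega$ has area at most $\area(\partial\Omega)$. The uniform law on $[-B_x,B_x]^n$ thus has $\Gamma=2n/B_x$. By Ball's bound $4n^{1/4}$ on the Gaussian surface area of convex sets \cite{Ball}, the standard Gaussian law has $\Gamma=8n^{1/4}$. Under Assumption~A the $x_i$ are almost surely distinct.

Let $\mathcal K$ be the cone of vectors $y$ that are feasible in \eqref{qp} for some $\xi$, and let $P_N$ be the convex hull of the $x_i$. We write
\[
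r:=\bar y-y^*,\qquad s_i:=\norm{\xi_i^*},\qquad S_t:=\{i:s_i>t\},\qquad L_i(x):=y_i^*+{\xi_i^*}^{\mathsf T}(x-x_i).
\]
Let $\hat f_N$ be the largest convex function with values $y_i^*$ at the $x_i$; it equals $+\infty$ outside $P_N$. Let $d_i$ be the distance from $x_i$ to the boundary of the convex hull of the other points. By independence,
\begin{equation}\label{dmin}
\PP\big(\min\nolimits_i d_i\le u/N\big)\le\Gamma u .
\end{equation}

\subsection{Properties of the Optimal Solutions}
We use five elementary facts.
\begin{enumerate}
\item[(F1)] $y^*$ is the projection of $\bar y$ onto $\mathcal K$. Hence $\norm{y-\bar y}^2\ge\norm r^2+\norm{y-y^*}^2$ for $y\in\mathcal K$.
\item[(F2)] A vector that is feasible for a subsample extends to the whole sample, by taking the maximum of its affine functions. So, by the optimality condition, deleting an observation with $r_i=0$ leaves the other fitted values unchanged. This holds for arbitrary real responses.
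\item[(F3)] If $x_i$ is a vertex of $P_N$, the constraints on $\xi_i$ can be satisfied for any $y$, by a large multiple of a vector that exposes $x_i$.
\item[(F4)] If $g:\reals^n\to\reals$ is convex and $g(x_i)\le\bar y_i$ for all $i$, then $y_i^*\ge g(x_i)$ for all $i$. Otherwise the maximum with $g$ would be a better fit. In the same way, $y(\gamma)\ge0$ for all $\gamma\ge0$.
\item[(F5)] $\xi_i^*$ is the least-norm solution of its own constraints. If $s_i>0$, the KKT conditions give a probability vector $\lambda$ on $\{j\ne i:L_i(x_j)=y_j^*\}$ such that, with $\tilde x_i:=\sum_j\lambda_jx_j$, the vector $x_i-\tilde x_i$ is a positive multiple of $\xi_i^*$. Thus
\[
s_i\norm{x_i-\tilde x_i}=y_i^*-\textstyle\sum_j\lambda_jy_j^*\le y_i^* .
\]
Every feasible $(y,\xi)$ satisfies $\norm{\xi_i}\,\norm{x_i-\tilde x_i}\ge y_i-\sum_j\lambda_jy_j$. The same reasoning applies at any point of $\mathcal K$. So at a vertex $x_i$, the least feasible value of $\norm{\xi_i}$ is a $(2/d_i)$-Lipschitz function of $y\in\mathcal K$ in the maximum norm.
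\end{enumerate}
Although the penalty is a sum over all observations, it bounds each subgradient separately, with no dependence on $N$.

\begin{lem}\label{maxp}
For every $\gamma>0$, $\ \max_i\norm{\xi_i(\gamma)}\le R/(2\sqrt\gamma)$.
\end{lem}
\begin{proof}
Drop the argument $\gamma$, and let $S$ be the set of indices attaining the maximum. If $i\notin S$ and $j\in S$, then $y_j>y_i+\xi_i^{\mathsf T}(x_j-x_i)$. Indeed, in case of equality we could replace $\xi_j$ by the shorter vector $\xi_i$. Since also $y\ge0$, multiplying $(y_i,\xi_i)$ by $1-\tau$ for all $i\in S$ preserves feasibility for small $\tau>0$. Optimality gives
\[
\gamma\sum_{i\in S}\norm{\xi_i}^2\le\sum_{i\in S}(\bar y_i-y_i)y_i\le|S|R^2/4.\qedhere
\]
\end{proof}

\subsection{Decomposition of the Residual}
Let $y^{(i)}\in\reals^{N-1}$ be the LS fit computed without observation $i$. It can be far from $y^*$, since a single observation can act on the fit through a long lever. The next lemma shows that a fixed fraction of the observations in each $S_t$ have no such influence. The decomposition in its proof is a finite form of the martingale representation of the convex order \cite{Str}.

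\begin{lem}\label{circ}
Let $\mathcal I$ be the set of $i$ such that $y_i^*\le2R$ and $|y_j^{(i)}-y_j^*|\le2R$ for all $j\ne i$. Then $|S_t|\le(n+2)\,|S_t\cap\mathcal I|$ for every $t>0$.
\end{lem}
\begin{proof}
The probability vectors with barycenter $x_k$ form a polytope. One extreme point is the unit vector $e_k$. Every other extreme point $\lambda$ has $\lambda_k=0$ and at most $n+1$ nonzero entries. For such $\lambda$, call $v=e_k-\lambda$ a \emph{circuit} with \emph{center} $k$, and call the indices in the support of $\lambda$ its \emph{corners}. By Farkas' lemma, $y\in\mathcal K$ if and only if $v^{\mathsf T}y\le0$ for all circuits. Hence $r=\sum_v\theta_vv$ for some $\theta\ge0$. Choose $\theta$ with $\sum_v\theta_v$ minimal, and from now on consider only circuits with $\theta_v>0$. Since $r^{\mathsf T}y^*=0$, each of them has $v^{\mathsf T}y^*=0$.

No index is both a center and a corner. Indeed, suppose that $v=e_k-\lambda$ with $\lambda_j>0$, and that $v'$ has center $j$. Then $v+\lambda_jv'=e_k-\lambda''$ for a probability vector $\lambda''$ with barycenter $x_k$. This is a combination of circuits of total weight at most $1<1+\lambda_j$, which contradicts minimality.

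Let $w_i$ be the total weight of the circuits that involve $i$. Then $w_i=|r_i|$, and each center $k$ has $w_k=r_k\le R$ by (F4). If $j$ is a corner of a circuit with center $k$, then $v^{\mathsf T}y^*=0$ forces
\begin{equation}\label{tight}
L_k(x_j)=y_j^*,\qquad\text{and hence}\qquad s_j\le s_k .
\end{equation}
Suppose that $S_t$ contains $m$ centers. By \eqref{tight}, the sum of $w_j$ over the corners $j\in S_t$ is at most $(n+1)Rm$. So at most $(n+1)m$ indices in $S_t$ have $w_i>R$, while at least $m$ have $w_i\le R$.

It remains to show that $w_i\le R$ implies $i\in\mathcal I$. Clearly $y_i^*\le2R$. Let $q$ be the sum of $\theta_vv$ over the circuits that involve $i$, so that $\norm q\le2R$. The vector $r-q$ lies in the polar cone of $\mathcal K$, is orthogonal to $y^*$, and vanishes at $i$. Thus $y^*$ is also the LS fit of $\bar y-q$, with zero residual at $i$. By (F2), $(y_j^*)_{j\ne i}$ is the LS fit of $(\bar y_j-q_j)_{j\ne i}$. Projections are nonexpansive, so its distance from $y^{(i)}$ is at most $\norm q$.
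\end{proof}

\subsection{Tikhonov Regularization Error}
We now show that each point of $S_t\cap\mathcal I$ is close to a convex surface determined by the other observations. Reductions of this type are familiar from the smoothed analysis of condition numbers \cite{DST}.

\begin{thm}\label{main}
Under Assumption A, let $\kappa:=6(n+2)\Gamma R$. For all $t>0$ and $\gamma>0$,
\begin{gather}
\E|S_t|\le\kappa N/t,\qquad\PP(B_\xi\ge t)\le2\kappa N/t,\label{tail}\\
\E\big[\norm{y(\gamma)-y^*}^2+\gamma\norm{\xi(\gamma)}^2\big]\le3\kappa R\,N\sqrt\gamma .\label{err}
\end{gather}
\end{thm}
\begin{proof}
Let $f^{(i)}$ be the largest convex extension of $y^{(i)}$, and put $Q_i:=\{f^{(i)}\le4R\}$. This compact convex set is independent of $x_i$. Let $i\in S_t\cap\mathcal I$. By (F5), $\norm{x_i-\tilde x_i}\le2R/t$ and
\[
f^{(i)}(\tilde x_i)\le\textstyle\sum_j\lambda_j(y_j^*+2R)\le y_i^*+2R\le4R .
\]
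So $\tilde x_i\in Q_i$. On the other hand, $f^{(i)}\ge L_i-2R$ everywhere, and $L_i>6R$ at the point $x_i+(6R/t)\xi_i^*/s_i$. That point is therefore outside $Q_i$. Hence $\dist(x_i,\partial Q_i)\le6R/t$, an event of probability at most $6\Gamma R/t$. Lemma~\ref{circ} now gives the first bound in \eqref{tail}. It follows that
\begin{equation}\label{trunc}
\E\sum_i\min(s_i,t)^2=\int_0^t2u\,\E|S_u|\,du\le2\kappa Nt .
\end{equation}
If $B_\xi\ge t$, the sum in \eqref{trunc} is at least $t^2$. Markov's inequality gives the second bound.

Next let $g:=\max\{0,\max_{i\notin S_t}L_i\}$. For $i\notin S_t$, $g$ has value $y_i^*$ and subgradient $\xi_i^*$ at $x_i$. For $i\in S_t$, it has a subgradient of norm at most $t$, and $0\le g(x_i)\le y_i^*$ gives $(g(x_i)-\bar y_i)^2\le r_i^2+R^2$. Compare $(y(\gamma),\xi(\gamma))$ with $g$ in \eqref{qp} and use (F1):
\[
\norm{y(\gamma)-y^*}^2+\gamma\norm{\xi(\gamma)}^2\le R^2|S_t|+\gamma\sum_i\min(s_i,t)^2 .
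\]
Taking expectations with $t=R/\sqrt\gamma$ proves \eqref{err}.
\end{proof}

Thus $\gamma=\epsilon^4/(3\kappa R)^2$ guarantees $\frac1N\E\norm{y(\gamma)-y^*}^2\le\epsilon^2$ for every $N$. The same function $g$ shows that imposing the constraints $\norm{\xi_i}\le t$, instead of a penalty, changes the fit by at most $\kappa R^2N/t$ in expected squared norm.

\section{Asymptotic Study}
In this section we show that Theorem~\ref{main} is sharp and find the limit law of $B_\xi$.

\medskip\noindent\textbf{Assumption B.} Model \eqref{data} holds with $n\ge2$ and $f_0:\reals^n\to\reals$ convex. The $x_i$ are i.i.d.\ in a convex body $\Omega$ whose boundary is $C^2$ with positive curvature, and their density $p$ is Lipschitz and positive on $\Omega$. The $\varepsilon_i$ are i.i.d., independent of the design, centered, bounded in absolute value by $B$, and not almost surely zero.
\medskip

After a shift, $f_0\ge B$ on $\Omega$, and Assumption~A holds with $R=\max_\Omega f_0+B$. By (F4), $\hat f_N\ge f_0-B$. The normalization of $B_\xi$ will be
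\begin{equation}\label{Lambda}
\Lambda_N:=\int_{\partial P_N}G\big(\hat f_N(x)-f_0(x)\big)\,p(x)\,dS(x),\qquad G(a):=\E(\varepsilon_1-a)_+ ,
\end{equation}
where $dS$ is surface measure. It measures how far a new response on the boundary of the hull would exceed the fit. Note that $\Lambda_N\le B\max p\cdot\area(\partial\Omega)$.

Below, $c$ and $C$ are positive constants that depend only on the model, $N$ is large, and ``w.h.p.'' means with probability tending to one. We use the consistency theorem of Seijo and Sen \cite[Theorem 3.1]{SS}: almost surely, $\hat f_N\to f_0$ uniformly on compact subsets of the interior of $\Omega$. Put
\[
\rho:=N^{-1/(n+1)},\qquad\omega:=\exp\big((\log N)^{2/3}\big).
\]
Then $\omega$ grows faster than any power of $\log N$ and more slowly than any power of $N$.

\subsection{Caps and Facets}
For $z\in\partial\Omega$, let $D_z(x)$ be the depth of $x$ below the tangent plane at $z$. The \emph{cap} of height $h$ at $z$ is $U(z,h):=\{x\in\Omega:D_z(x)\le h\}$. The curvature assumption gives $D_z(x)\asymp\dist(x,\partial\Omega)+\norm{x-z}^2$ on $\Omega$. This yields (C1)--(C3) below, and Taylor's formula yields (C4).
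\begin{enumerate}
\item[(C1)] A cap of height $h$ has volume $\asymp h^{(n+1)/2}$ and diameter $O(\sqrt h)$.
\item[(C2)] A cap of height at most $h$ that meets $U(z,h)$ lies in $U(z,Ch)$.
\item[(C3)] For each $x$, the set $\{z\in\partial\Omega:x\in U(z,h)\}$ has area $O(h^{(n-1)/2})$.
\item[(C4)] Divide depths by $h$, and rescale the tangent directions by suitable factors of order $h^{-1/2}$. As $h\to0$, the cap $U(z,h)$ then converges in Hausdorff distance, uniformly in $z$, to $\Pi:=\{(u,t)\in\reals^{n-1}\times\reals:\norm u^2\le t\le1\}$.
\end{enumerate}
Call a sample \emph{regular} if the number of its points in every cap $U$ lies between $cN\vol U-C\log N$ and $CN\vol U+C\log N$. By the relative Vapnik--Chervonenkis inequalities for half-spaces \cite[Theorem 5.1]{BBL}, this has probability at least $1-N^{-2}$. Adding or deleting boundedly many points only changes the constants. In a regular sample, a cap with no sample point in its interior has height at most $\omega\rho^2/2$. This applies to the cap cut off by the hyperplane of any facet of the hull. Caps of height at most $\omega\rho^2$ have diameter at most $\omega\rho$.

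Almost surely each facet $F$ is a simplex on which $\hat f_N$ is affine. We identify $F$ with the set of indices of its vertices. We write $\beta_0(x)$ for the signed distance from $x$ to the hyperplane of $F$, positive outside. We write $\beta_j(x)$, $j\in F$, for the barycentric coordinates of the projection of $x$ onto that hyperplane.

\begin{lem}\label{sup}
In a regular sample, $\max_iy_i^*\le\omega$.
\end{lem}
\begin{proof}
Let $m(a)$ be the largest number of sample points in a set $\{L\ge a\}$, where $L$ is affine and $L\le\hat f_N$. Suppose that $a\ge2R$ and $m(a)\ge1$, and let $U$ be a cap that attains $m(a)$. Each $x_j\in U$ has $-r_j\ge a/2$. In the decomposition of Lemma~\ref{circ}, each center has weight at most $R$. So at least $m(a)a/(2R)$ centers $k$ have a circuit with a corner $x_j\in U$.

For such $k$ and $j$, \eqref{tight} and $y_k^*\ge0$ show that the cap $\{L_k\ge a/2\}\cap\Omega$ contains $x_j$ and $(x_j+x_k)/2$. This cap and $U$ each contain at most $m(a/2)$ sample points. Their heights are thus at most $h$, where $Nh^{(n+1)/2}=Cm(a/2)\log N$. Let $z$ be the apex of $U$. By (C2) the midpoint lies in $U(z,Ch)$, so $x_k\in U(z,2Ch)$. Counting the points in this cap gives
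\[
a\,m(a)\le C\,m(a/2)\log N .
\]
If $\max_iy_i^*>\omega$, then $m(\omega)\ge1$, and $m(a/2)\ge\omega^{1/3}m(a)$ for $\sqrt\omega\le a\le\omega$. Iterating gives $N\ge\exp(c(\log\omega)^2)=\exp(c(\log N)^{4/3})$, which is false for large $N$.
\end{proof}

\begin{lem}\label{stab}
Suppose that boundedly many observations are added to a regular sample, and that the old fitted values move by a bounded amount in Euclidean norm. Then \eqref{Lambda} changes by $o(1)$, uniformly.
\end{lem}
\begin{proof}
Every facet that is created or destroyed lies within $\omega\rho$ of a new point. At most $C\rho^{-1/2}$ old fitted values move by more than $\rho^{1/4}$. On either hull, the surface within $\omega\rho$ of these old points or of the new points has area $O(\rho^{-1/2}(\omega\rho)^{n-1})=o(1)$, and the integrand is bounded. On all other facets the integrand changes by $O(\rho^{1/4})$, because $G$ is $1$-Lipschitz.
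\end{proof}

\subsection{The Estimator Near the Boundary}
A lower bound on $\Lambda_N$ requires that $\hat f_N$ does not overshoot $f_0$ by too much on all of $\partial P_N$. The hull typically lies at depth of order $\rho^2$. We first show that the fit is accurate at a large multiple of this depth, by comparing it with its own dilation.

\begin{lem}\label{layer}
Let $e:=\min(\hat f_N,R)-f_0$. For every $\delta>0$ there is a $T$ such that, with $H:=T\rho^2$, w.h.p.
\[
\int_{\{x\in\Omega:\ \dist(x,\partial\Omega)\le H\}}e^2\,dx\le\delta H .
\]
\end{lem}
\begin{proof}
Place the origin in the interior of $\Omega$. Put $\tau:=T'\rho^2$, $x^\tau:=(1-\tau)x$ and $f:=\min(\hat f_N,R)$. By consistency, $\hat f_N(0)\le R$ w.h.p. Then $(\hat f_N(x_i^\tau))_i\in\mathcal K$, so this vector fits no better than $y^*$. Also $\hat f_N(x_i^\tau)\le\max(y_i^*,R)$. Since $\bar y_i\le R$, the decrease in squared error caused by truncating a value at $R$ is a nondecreasing function of that value. Hence the comparison survives truncation:
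\begin{equation}\label{dil}
0\ge\sum_i\big[(f(x_i)-\bar y_i)^2-(f(x_i^\tau)-\bar y_i)^2\big]=2\int_0^R\sum_i(a-\bar y_i)\,\chi_{\{\hat f_N\le a\}}(x_i)\,da ,
\end{equation}
where $\chi_Q(x):=1\{x^\tau\in Q\}-1\{x\in Q\}$.

Fix $\delta'\in(0,1)$. We claim that, for large $T'$, w.h.p.\ the sample means of $\chi_Q(x_i)$ and of $\bar y_i\chi_Q(x_i)$ are within $C\delta'\tau$ of their expectations, for all compact convex $Q\subset\Omega$ at once. By Bronshtein's theorem \cite[Corollary 2.7.9]{VW}, these sets are covered by $\exp(C(\delta'\tau)^{-(n-1)/2})$ brackets $Q^-\subset Q\subset Q^+$ with $\vol(Q^+\setminus Q^-)\le\delta'\tau$. Fix one convex set $Q_0$ in each bracket. The function $\chi_{Q_0}$ vanishes unless $x$ is within $C\tau$ of $\partial Q_0$, so its second moment is $O(\tau)$. Within the bracket, $|\chi_Q-\chi_{Q_0}|$ is at most $1\{x^\tau\in Q^+\setminus Q^-\}+1\{x\in Q^+\setminus Q^-\}$, which has mean $O(\delta'\tau)$. By Bernstein's inequality, the claim fails on a given bracket with probability at most $C\exp(-c\delta'^2N\tau)$. Since $N\tau=T'\rho^{1-n}$ and $\tau^{-(n-1)/2}=T'^{-(n-1)/2}\rho^{1-n}$, a union bound proves the claim.

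Thus \eqref{dil} gives
\[
\int_\Omega\big[e(x)^2-(f(x^\tau)-f_0(x))^2\big]p(x)\,dx\le C\delta'\tau .
\]
The function $e$ is bounded, and $f_0$ and $p$ are Lipschitz on $\Omega$. So a change of variables gives
\[
\int_\Omega(f(x^\tau)-f_0(x))^2p(x)\,dx\le\int_{(1-\tau)\Omega}e^2p\,dx+C\tau\Big(\tau+\int_\Omega|e|\,dx\Big).
\]
By consistency, $\int_\Omega|e|\to0$. Hence w.h.p.\ the integral of $e^2$ over $\Omega\setminus(1-\tau)\Omega$ is at most $C\delta'\tau$. This set contains the boundary layer of width $H=c\tau$, and it remains to take $\delta'$ small.
\end{proof}

Let $b>0$ be the essential supremum of $\varepsilon_1$, and put $\eta:=b/12$.

\begin{lem}\label{open}
There are constants $t_0,W>0$ such that the following holds with $h:=t_0\rho^2$. Call $z\in\partial\Omega$ \emph{free} if $U(z,h)$ contains no sample point and some convex $g:\reals^n\to\reals$ satisfies
\[
|g-f_0|\le\eta\ \text{ on }U(z,h),\qquad\sum_i(g(x_i)-\bar y_i)^2\le\norm r^2+W .
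\]
Then w.h.p.\ the free points make up at least half of the area of $\partial\Omega$.
\end{lem}
\begin{proof}
Put $\vartheta:=\eta/(2\eta+2B)$, and let $\delta_1>0$ be a small constant depending on $\vartheta$. Consider the conditions
\[
\text{(i) }\int_{U(z,H)}e^2\le\delta_1H^{(n+1)/2},\qquad\text{(ii) }\#\{i:x_i\in U(z,H)\}\le W_0,\qquad\text{(iii) }\#\{i:x_i\in U(z,h)\}=0 .
\]
By Lemma~\ref{layer}, (C3) and Markov's inequality, we can choose $H=T\rho^2$ so that w.h.p.\ (i) fails on at most one sixth of $\partial\Omega$. For fixed $t$, w.h.p.\ at most $CNt\rho^2$ sample points lie within $t\rho^2$ of $\partial\Omega$. By (C3), the average over $z$ of the number of points in $U(z,t\rho^2)$ is then at most $Ct^{(n+1)/2}$. So we can choose $W_0$ large and $t_0\le\vartheta T/2$ small such that (ii) and (iii) also fail on at most one sixth each.

Let $z$ satisfy (i)--(iii), and put
\[
g:=\max\Big\{f_0-BD_z/H,\ \max_{x_j\notin U(z,H)}L_j\Big\}.
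\]
Outside $U(z,H)$ we have $g(x_j)=y_j^*$. Inside, $f_0(x_j)-B\le g(x_j)\le\max(y_j^*,f_0(x_j))$, so the squared error grows by at most $4B^2$ per point. Take $W:=4B^2W_0$. Clearly $g\ge f_0-\eta$ on $U(z,h)$.

For the upper bound, suppose that $L_j(x)>f_0(x)+\eta$ for some $x\in U(z,h)$ and $x_j\notin U(z,H)$. Let $x'$ be the point of the segment $[x,x_j]$ at depth $\vartheta H$. It lies at most a fraction $\vartheta$ of the way to $x_j$. The function $L_j-f_0$ is concave and is at least $-B$ at $x_j$, so it is at least $(1-\vartheta)\eta-\vartheta B=\eta/2$ at $x'$. The oscillation of $f_0$ on $U(z,H)$ is $o(1)$. Hence the half-space $\{L_j\ge f_0(z)+\eta/3\}$ contains $x$ and $x'$, and $e\ge\eta/4$ on its intersection with $U(z,H)$.

Rescale $U(z,H)$ as in (C4). The depths of $x$ and $x'$ become at most $\vartheta/2$ and exactly $\vartheta$. By strict convexity of the paraboloid and compactness, their midpoint is the center of a ball inside the rescaled cap whose radius depends only on $\vartheta$. The half-space contains half of this ball. This contradicts (i) if $\delta_1$ is small enough.
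\end{proof}

\subsection{Lower Bounds}
We now plant a configuration in the empty cap at a free point. The device is borrowed from variance lower bounds for random polytopes \cite{Rei}.

\begin{thm}\label{lower}
Under Assumption B there is a $c>0$ such that $\Lambda_N\ge c$ w.h.p. Moreover, for all large $N$,
\[
\E\norm{y(\gamma)-y^*}^2\ge cN\sqrt\gamma\quad\text{for }0<\gamma\le N^{-4/(n+1)},\qquad
\E|S_t|\ge cN/t\quad\text{for }t\ge N^{2/(n+1)} .
\]
In particular, $\E B_\xi=\infty$.
\end{thm}
\begin{proof}
\emph{Step 1: the configuration.} Fix an integer $k\ge W/\eta^2$ and $k$ disjoint caps of $\Pi$ that miss the base $\{t=1\}$. In each of them take a strictly smaller parallel cap, and choose $n$ affinely independent points in the relative interior of its flat side. Surround these points by balls of a small fixed radius. By (C4), this gives disjoint caps $V_1,\dots,V_k\subset U(z,h)$ and $kn$ cells, each of probability at least $c/N$. If one point is placed in each cell, the $n$ points in $V_l$ span a simplex $F_l$ of area at least $ch^{(n-1)/2}$. Its hyperplane cuts off a cap inside $V_l$, and stays at rescaled distance at least $c$ from the flat side of $V_l$.

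Let $-\mu$ be a negative point of the support of $\varepsilon_1$. Take a sample of size $N$ for which $z$ is free. Add one observation in each cell, with noise within $\eta$ of $-\mu$. The $F_l$ are then facets of the new hull. Let $y$ be the new LS fit. Comparing it with the function $g$ of Lemma~\ref{open}, and using (F1) for the old sample, gives
\begin{equation}\label{plant}
\sum_{\text{old }j}(y_j-y_j^*)^2+\sum_{\text{new }j}(y_j-\bar y_j)^2\le W+kn(\mu+2\eta)^2\le kn(\mu+3\eta)^2 .
\end{equation}
So some $F=F_l$ has $\sum_{j\in F}(y_j-\bar y_j)^2\le n(\mu+3\eta)^2$. Define the \emph{core} of $F$ by $|n\beta_j-1|\le\eta/(B+3\eta)$ for all $j\in F$. On the core, the Cauchy--Schwarz inequality gives $\sum_j\beta_j(y_j-\bar y_j)\le\mu+4\eta$. With $m_z:=\min_{U(z,h)}f_0$, it follows that
\begin{equation}\label{core}
\textstyle\sum_{j\in F}\beta_jy_j\le m_z+6\eta=m_z+b/2\qquad\text{on the core of }F .
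\end{equation}

In a sample of size $N+kn$, the added observations can be any $kn$ of the indices. Different index sets give disjoint events, since the added points are exactly those in $U(z,h)$. So for any permutation-invariant event $\mathcal E$ for the old sample, a configuration planted on an old sample in $\mathcal E$ has probability at least
\begin{equation}\label{prob}
\binom{N+kn}{kn}(c/N)^{kn}\,\PP(z\text{ free},\mathcal E)\ge c\,\PP(z\text{ free},\mathcal E).
\end{equation}

\emph{Step 2: the bound on $\Lambda_N$.} Since $G(b/2)>0$, \eqref{core} and (C3) show that the points $z$ at which a planted configuration occurs have total area at most $C\Lambda_{N+kn}$. Let $0<u'<u$, and let $\mathcal E$ be the event that the old sample is regular and $\Lambda_N\le u'$. By \eqref{plant} and Lemma~\ref{stab}, planting then gives $\Lambda_{N+kn}\le u$. Integrate \eqref{prob} over $z$ and apply Lemma~\ref{open}:
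\[
\PP(\Lambda_N\le u')\le Cu\,\PP(\Lambda_{N+kn}\le u)+o(1).
\]
Thus the nondecreasing function $\Phi(u):=\limsup_N\PP(\Lambda_N\le u)$ satisfies $\Phi(u)\le Cu\,\Phi(u)$ at its continuity points. It therefore vanishes for small $u>0$.

\emph{Step 3: one more point.} Define the \emph{inner core} of $F$ by halving the bound that defines the core. Let $d\le c_1h$, where $c_1$ is a small constant. Add one more observation $(x_0,\bar y_0)$, with noise at least $9\eta$. Its location is obtained by moving a point $\zeta$ of the inner core a distance in $(0,d]$ along the outer normal of $\Omega$ at $z$. These requirements have probability at least $cdh^{(n-1)/2}$. We claim that $(y,\bar y_0)$ is feasible. It is then the new LS fit, because the new point adds no error.

First let $j\notin F$, and let $L$ be an affine function supporting $y$ at $x_j$. The segment $[x_0,x_j]$ crosses the hyperplane of $F$ at a point $\zeta'$, and later the flat side of $V_l$ at a point $x'$. The point $\zeta'$ lies a fraction $O(d/h)$ of the way from $x_0$ to $x'$, so it belongs to the core. If $L(x_0)>\bar y_0$, then $L\ge0$ on the segment, and
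\[
L(\zeta')\ge(1-O(d/h))\,\bar y_0\ge m_z+8\eta .
\]
This contradicts \eqref{core}. So the subgradient at $x_j$ remains feasible.

Next, $x_0$ is a vertex of the new hull. So is $x_j$ for each $j\in F$: in rescaled coordinates, for a small constant $c'$ and $c_1\ll c'$, the affine function $\beta_0+c'(\beta_j-7/8)$ is positive at $x_j$ and negative at all other sample points. Fact (F3) completes the proof of the claim.

For a vector $u$ of fitted values, put $\Delta(u):=u_0-\sum_{j\in F}\beta_j(\zeta)u_j$. By \eqref{core}, the LS fit has $\Delta\ge3\eta$. Every feasible $(u,\xi)$ has $\Delta(u)\le d\norm{\xi_0}$. Hence $s_0\ge3\eta/d$. If $d\le2\eta\sqrt\gamma/R$, Lemma~\ref{maxp} also gives $\Delta(y(\gamma))\le\eta$. In that case the two fits differ by at least $\eta$ at some sample point of $U(z,h)$.

As in \eqref{prob}, the enlarged configuration occurs at $z$, in a sample of size $N+kn+1$, with probability at least $cNd\,h^{(n-1)/2}\,\PP(z\text{ free})$. Integrate over $z$ and use (C3). The expected number of points with $s_i\ge3\eta/d$ is at least $cNd$. If $d\le2\eta\sqrt\gamma/R$, so is the expected number of points at which the two fits differ by at least $\eta$. Taking $d=c_2/t$ and $d=c_2\sqrt\gamma$, with $c_2$ small, proves both bounds. Finally, by symmetry $\PP(B_\xi>t)\ge\PP(s_1>t)\ge c/t$ for all large $t$.
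\end{proof}

\subsection{Structure of the Large Subgradients}
We next show that w.h.p.\ every subgradient of order $N$ arises as in Step~3, from one high observation just outside a facet of the hull of the others.

Consider a regular sample of size $N-1$, with hull $P$. Call a facet $F$ \emph{stable} if
\begin{equation}\label{stable}
\norm{\nabla\beta_j}\le\rho^{1/3}N,\qquad|\beta_j(x_l)|\le\rho^{1/3}N|\beta_0(x_l)|\qquad\text{for all }j\in F,\ l\notin F .
\end{equation}
Call a sample point \emph{marked} if it is within $\omega^2/N$ of $\partial\Omega$, or if its least-norm subgradient has norm above $N/\omega$. Let $\partial^\circ P$ consist of the points of stable facets that have all barycentric coordinates at least $\omega^{-3}$ and are farther than $2\omega\rho$ from every marked point. For an irregular sample put $\partial^\circ P:=\emptyset$.

Call $x$ \emph{generic} if $x=\zeta+d\nu$, where $\zeta\in\partial^\circ P$, $\nu$ is the outer unit normal of $P$ at $\zeta$, and $|d|\le\omega^2/N$. Generic points lie in $\Omega$, because the vertices of their facet are unmarked.

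\begin{lem}\label{generic}
$\E\area(\partial P\setminus\partial^\circ P)=O(\omega^{-3})$. Moreover, in a sample of size $N$, w.h.p.\ every $x_i$ with $d_i\le\omega^2/N$ is generic for the other $N-1$ observations.
\end{lem}
\begin{proof}
If $n$ points lie in a cap of height $\omega\rho^2$, then the first is within $\omega\rho^2$ of $\partial\Omega$. By (C2), the others lie in a cap of height $C\omega\rho^2$ determined by the first. So the expected number of such $n$-tuples is at most $C\omega^{n^2}\rho^{1-n}$. Hence the facets of area less than $\omega^{-n^2-3}\rho^{n-1}$ have expected total area $O(\omega^{-3})$.

Condition on a tuple whose hyperplane cuts off a cap of height at most $\omega\rho^2$. Another sample point falls within $\rho^{n+1/2}$ of this hyperplane with probability at most $CN\rho^{n+1/2}(\omega\rho)^{n-1}\le C\omega^{n-1}\rho^{1/2}$. So the facets for which this happens have expected total area at most $\omega^{O(1)}\rho^{1/2}$.

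Every remaining facet is stable. Indeed, the bounds on its area and diameter give $\norm{\nabla\beta_j}\le\omega^{O(1)}/\rho$. A sample point $x_l$ with $D:=|\beta_0(x_l)|\ge\rho^{n+1/2}$ lies with $F$ in a cap of height $D+\omega\rho^2$. By (C1),
\[
\frac{|\beta_j(x_l)|}{ND}\le\omega^{O(1)}\,\frac{1+\sqrt D/\rho}{ND}\le\omega^{O(1)}\big(\rho^{1/2}+\rho^{n/2-1/4}\big)\le\rho^{1/3}.
\]
The points with a barycentric coordinate below $\omega^{-3}$ have total area $O(\omega^{-3})$. By \eqref{tail}, the expected number of marked points is $O(\omega^2)$, and each excludes an area $O((\omega\rho)^{n-1})$. This proves the first statement.

Put $u:=\omega^2/N$. By Steiner's formula, the $u$-neighborhood of $\partial P$ is covered, up to volume $O(u^2)$, by segments of length $2u$ normal to the facets. So an independent point falls in this neighborhood without being generic with probability $O(u\omega^{-3}+u^2)=o(1/N)$. A union bound over $i$ finishes the proof.
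\end{proof}

Call a new observation $(x,\bar y)$ a \emph{spike} over a sample of size $N-1$ if $x=\zeta+d\nu$ is generic, $d>0$, and $a:=\bar y-\hat f_{N-1}(\zeta)$ satisfies $a/d>N/\omega$.

\begin{lem}\label{spike}
(a) W.h.p.\ every $x_i$ with $s_i>N/\omega$ is a vertex of $P_N$, and every observation with $s_i>2N/\omega$ is a spike over the others.

(b) Adding a spike changes none of the old fitted values or least-norm subgradients. The least-norm subgradient at the spike has norm $(1+o(1))a/d$, uniformly.
\end{lem}
\begin{proof}
Suppose that $x_i=\zeta+d\nu$ is generic for the other observations, with facet $F$, and that $s_i>N/\omega$. We first show that
\begin{equation}\label{slope}
d>0\qquad\text{and}\qquad s_i=(1+o(1))\,\frac{y_i^*-\sum_{j\in F}\beta_j(\zeta)y_j^*}{d}.
\end{equation}
Take $\lambda$ and $\tilde x_i$ from (F5). By Lemma~\ref{sup}, $\norm{x_i-\tilde x_i}\le\omega^2/N$. Therefore $\sum_{l\notin F}\lambda_l|\beta_0(x_l)|=|\beta_0(\tilde x_i)|\le2\omega^2/N$. For $j\in F$, \eqref{stable} now gives
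\[
\lambda_j=\beta_j(\tilde x_i)-\sum_{l\notin F}\lambda_l\beta_j(x_l)\ge\omega^{-3}-3\rho^{1/3}\omega^2>0 .
\]
So $L_i(x_j)=y_j^*$ for all $j\in F$, and $L_i=\sum_{j\in F}y_j^*\beta_j+\sigma\beta_0$ for some $\sigma\in\reals$. By \eqref{stable} and Lemma~\ref{sup}, $|\sigma|=(1+o(1))s_i$, and $L_i(x_l)=(1+o(1))\sigma\beta_0(x_l)$ for $l\notin F\cup\{i\}$.

By regularity, some $x_l$ has $\beta_0(x_l)\le-c$. If $\sigma<0$, then $y_l^*\ge cN/\omega$, contrary to Lemma~\ref{sup}. So $\sigma>0$, and $L_i(x_l)<0\le y_l^*$ for all $l\notin F\cup\{i\}$. Hence $\tilde x_i$ lies in the facet $F$. Since $x_i-\tilde x_i$ is a positive multiple of $\xi_i^*$, we get $d>0$. Evaluating $L_i$ at $x_i$ gives \eqref{slope}.

(a) Let the sample be regular and $s_i>N/\omega$. If $x_i$ is outside the hull of the others, (F5) gives $s_id_i\le\omega$. If it is inside, then so is $x_i+d_i\xi_i^*/s_i$, and evaluating $L_i$ there gives $s_id_i\le\omega$ again. By Lemma~\ref{generic}, w.h.p.\ all such points are generic, so by \eqref{slope} they are vertices of $P_N$. A vertex is not the center of a circuit. By \eqref{tight}, none of these points is a corner either. Thus $r_i=0$, and by (F2) the numerator in \eqref{slope} equals $a$. If $s_i>2N/\omega$, it follows that $a/d>N/\omega$.

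(b) Let $L_j$ and $s_j$ now refer to the old fit. If $s_j\le N/\omega$, then $L_j(x)\le\hat f_{N-1}(\zeta)+dN/\omega<\bar y$. Suppose that $s_j>N/\omega$. No old point has $L_j>\omega$, so the cap $\{L_j\ge0\}\cap\Omega$ has height at most $\omega\rho^2/2+\omega^2/N\le\omega\rho^2$. It contains the marked point $x_j$ and has diameter at most $\omega\rho$. It therefore misses $x$, and $L_j(x)<0\le\bar y$.

Hence all old subgradients remain feasible when the new point is fitted exactly, and (F3) supplies a subgradient at $x$. This solution is optimal. The old subgradients still have least norm, since their feasible sets have only shrunk. The new subgradient has norm at least $a/d>N/\omega$, so \eqref{slope} applies.
\end{proof}

\subsection{The Limit Law}
Let $s_{(1)}\ge s_{(2)}\ge\cdots$ be the ordered norms $\norm{\xi_i^*}$. Let $T_1<T_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and let $Z$ be a standard normal variable.

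\begin{thm}\label{limit}
Under Assumption B, as $N\to\infty$,
\[
\Big(\frac{s_{(k)}}{N\Lambda_N}\Big)_{k\ge1}\ \xrightarrow{\ d\ }\ \Big(\frac1{T_k}\Big)_{k\ge1},\qquad\qquad\frac{B_\xi}{N\Lambda_N}\ \xrightarrow{\ d\ }\ \frac{\sqrt{\pi/2}}{|Z|}.
\]
In particular, both $B_\xi/N$ and $N/B_\xi$ are bounded in probability.
\end{thm}
\begin{proof}
Let $\Xi_N:=\sum_i\delta_{s_i/N}$, viewed as a point process on $(0,\infty]$. By \eqref{tail}, the pairs $(\Lambda_N,\Xi_N)$ are tight. Let $(\Lambda,\Xi)$ be a subsequential limit. We verify a conditional form of Mecke's identity \cite{LP}. Fix a continuous $\varphi:[0,\infty]\to[0,\infty)$ that vanishes near $0$, and put $Y_N:=\sum_i\varphi(s_i/N)$. Primes denote quantities computed from the first $N-1$ observations, with $Y':=\sum_{j<N}\varphi(s_j'/N)$.

\emph{Step 1: a typical observation has no effect.} W.h.p.\ $x_N$ is interior to $P_{N-1}$. Extend $y'$ by $y_N':=\hat f_{N-1}(x_N)$; this does not change the $s_j'$. Adding the optimality conditions of the two problems gives
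\[
\sum_{j<N}(y_j^*-y_j')^2\le(\bar y_N-y_N^*)(y_N^*-y_N').
\]
By consistency, $y_N^*-f_0(x_N)$ and $y_N'-f_0(x_N)$ tend to $0$ in probability. Hence so do $\norm{y^*-y'}$ and $\Lambda_N-\Lambda'$. By (F5) and \eqref{dmin}, the maximum of $|s_j-s_j'|/N$ over the vertices tends to $0$ in probability. By Lemma~\ref{spike}(a), w.h.p.\ the other points contribute to neither $Y_N$ nor $Y'$. The number of nonzero terms is bounded in probability, so $Y_N-Y'\to0$ in probability.

\emph{Step 2: the contribution of the spikes.} Fix $\alpha>0$ and a continuous function $\Psi$, and put $\psi:=\varphi e^{-\alpha\varphi}$. Let $I_i$ indicate that observation $i$ is a spike over the others. By Lemma~\ref{spike}(a), $Y_N=\sum_iI_i\varphi(s_i/N)$ w.h.p. Both sides become bounded after multiplication by $e^{-\alpha Y_N}$. By symmetry,
\begin{equation}\label{campbell}
\E\big[\Psi(\Lambda_N)Y_Ne^{-\alpha Y_N}\big]=N\,\E\big[I_N\,\varphi(s_N/N)\,\Psi(\Lambda_N)e^{-\alpha Y_N}\big]+o(1).
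\end{equation}
When $I_N=1$, Lemmas~\ref{stab} and~\ref{spike}(b) give
\[
\Lambda_N=\Lambda'+o(1),\qquad Y_N=Y'+\varphi(s_N/N),\qquad s_N=(1+o(1))\,a/d .
\]
Here $a=a_0+O(d)$, where $a_0:=\varepsilon_N-(\hat f_{N-1}-f_0)(\zeta)$. Only $d\le C/N$ contributes, which is an event of conditional probability $O(1/N)$. So all these errors contribute $o(1)$ to \eqref{campbell}. Integrating over $x_N=\zeta+d\nu$, the right side becomes
\[
\E\Big[\Psi(\Lambda')e^{-\alpha Y'}\int_{\partial^\circ P_{N-1}}p(\zeta)\int_0^\infty N\psi\Big(\frac{(a_0)_+}{Nu}\Big)\,du\,dS(\zeta)\Big]+o(1).
\]
The inner integral equals $(a_0)_+\int_0^\infty\psi(s)s^{-2}ds=(a_0)_+\dot J(\alpha)$, where $\dot J$ is the derivative of
\[
J(\alpha):=\int_0^\infty(1-e^{-\alpha\varphi(s)})\,s^{-2}ds .
\]
Average over $\varepsilon_N$, and use Lemma~\ref{generic} to replace $\partial^\circ P_{N-1}$ by $\partial P_{N-1}$. This gives
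\[
\E\big[\Psi(\Lambda_N)Y_Ne^{-\alpha Y_N}\big]=\dot J(\alpha)\,\E\big[\Psi(\Lambda')\Lambda'e^{-\alpha Y'}\big]+o(1).
\]

\emph{Step 3: identification of the limit.} Put $Y:=\int\varphi\,d\Xi$. Steps 1 and 2 give
\[
\E\big[\Psi(\Lambda)(Y-\Lambda\dot J(\alpha))e^{-\alpha Y}\big]=0
\]
for all continuous $\Psi$ and all $\alpha>0$. Apply this with $\Psi(\lambda)e^{\lambda J(\alpha)}$ in place of $\Psi(\lambda)$. It shows that $\E[\Psi(\Lambda)e^{\Lambda J(\alpha)-\alpha Y}]$ does not depend on $\alpha\ge0$. Hence $\E[e^{-Y}\mid\Lambda]=e^{-\Lambda J(1)}$. As $\varphi$ is arbitrary, $\Xi$ is, given $\Lambda$, a Poisson process with intensity $\Lambda s^{-2}ds$. By Theorem~\ref{lower}, $\Lambda\ge c$. Dividing the points by $\Lambda$ gives the Poisson process with intensity $s^{-2}ds$, which is $\{1/T_k\}$. This limit does not depend on the subsequence, so the first statement follows.

By \eqref{trunc}, the terms with $s_i\le uN$ contribute at most $2\kappa u$ in expectation to $B_\xi^2/N^2$. Letting $u\downarrow0$ shows that $B_\xi^2/(N\Lambda_N)^2$ converges in law to $\sum_kT_k^{-2}$. The Laplace transform of this sum is
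\[
\exp\Big(-\int_0^\infty(1-e^{-\alpha/t^2})\,dt\Big)=e^{-\sqrt{\pi\alpha}},
\]
which is that of $\pi/(2Z^2)$. The last statement holds because $c\le\Lambda_N\le C$ w.h.p.
\end{proof}

The limits do not depend on $n$, $\Omega$, $p$, $f_0$ or the noise law. They also show that a bounded number of observations carry almost all of $B_\xi^2$. This is why \eqref{AW} is pessimistic. To certify $\frac1N\norm{y(\gamma)-y^*}^2\le\epsilon^2$, it requires $\gamma$ of order $\epsilon^2/N$, whereas \eqref{err} allows $\gamma$ of order $\epsilon^4$. P-APG uses the Lipschitz constant $\sigma_{\max}^2/\gamma$, where $\sigma_{\max}$ is the norm of the dualized constraint matrix \cite{AW14}. The larger $\gamma$ reduces this constant by a factor of order $N\epsilon^2$. On the other hand, recovering the whole vector $y^*$ does require a very small $\gamma$.

\begin{cor}\label{threshold}
Under Assumption B, $\norm{y(\gamma_N)-y^*}\to0$ in probability if and only if $N^2\gamma_N\to0$.
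\end{cor}
\begin{proof}
Sufficiency follows from \eqref{err}. Suppose that the convergence holds while $N\sqrt{\gamma_N}\ge u>0$ along a subsequence. By Lemma~\ref{maxp}, (F5) and \eqref{dmin}, w.h.p.\ every vertex has $s_i\le RN/u$. By Lemma~\ref{spike}(a), so does every other point. This contradicts Theorem~\ref{limit}, since $\Lambda_N\ge c$ w.h.p.\ and $1/T_1$ is unbounded.
\end{proof}

\section{Conclusion}
We bounded the expected squared error of Tikhonov regularization in CR by $18(n+2)\Gamma R^2N\sqrt\gamma$, with no restriction on the subgradients and no model for the responses beyond boundedness. On smooth, positively curved domains we showed that 1) this order is exact for $\gamma\le N^{-4/(n+1)}$, 2) $B_\xi$ grows linearly in $N$, with a limit law that does not depend on the model, and 3) the regularized fit converges to the LS fit exactly when $\gamma=o(N^{-2})$. The upper bounds cover the cube, but the lower bounds and the limit law are proved only for curved boundaries. We have not shown that $\Lambda_N$ converges, only that it stays between two positive constants with probability tending to one. We also do not know whether the factor $n+2$ is needed.

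\end{document}
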